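# Staggered Entry and the Guarantees of Covariate Adjustment for Area Under the Curve Estimation with Recurrent Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric covariate adjustment for the area under the curve (AUC) of the mean cumulative function comes with two guarantees: one variance formula serves all randomization schemes, and adjustment never reduces precision. Both are derived with censoring times that are unrelated to the order of randomization. When subjects enter over time and follow-up ends on a common date, however, those randomized first are followed longest. We show that both guarantees then fail, even with no time trend, independent censoring, and adjustment for every stratum. The adjusted test is conservative under stratified permuted blocks and anti-conservative under the truncated binomial design, and its limiting size can be arbitrarily close to 0 and 1, respectively. Under any open-ended scheme with asymptotically normal imbalances, the adjusted statistic can inherit the distribution of the imbalance that adjustment was meant to remove. Under Wei's urn design, adjustment can increase the variance, and the sharp worst-case factor is 4/3. Recalibrating the Ghosh–Lin weights at each censoring time restores both guarantees. Whichever scheme is used, the recalibrated estimator is at least as precise as the existing one under its most favorable scheme.

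**Keywords:** Administrative Censoring · Area Under the Curve · Covariate-Adaptive Randomization · Nonparametric Covariate Adjustment · Recurrent Events

## 1 Introduction

Trials in heart failure, asthma and other chronic diseases often record events that can recur until death. The area under the mean cumulative function (MCF) summarizes the number and timing of these events without a proportionality assumption (Claggett et al., 2022). It is estimated by integrating the curve of Ghosh and Lin (2000).

Sun et al. (2024) adjust this estimator by regressing its estimated influence function on baseline covariates, as Ye et al. (2024) did for the log-rank test. When the covariates include the randomization strata, the method has two attractive properties. It is *universally applicable*, meaning that its limit is the same under simple and covariate-adaptive randomization. It also has a *guaranteed efficiency gain* over the unadjusted estimator.

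This theory takes censoring times to be independent and identically distributed (i.i.d.) along the sequence in which subjects are randomized. So does the corresponding theory for survival curves and restricted means (Wang et al., 2023; Kim et al., 2026; Zhai and Hu, 2026). Many trials instead enroll over a period and close on a common date, so potential follow-up decreases along the sequence. The ordering is immaterial under simple randomization, but a covariate-adaptive scheme acts on the order of arrival. We ask whether the two guarantees survive.

Time trends in outcomes have long been known to interact with restricted randomization (Efron, 1971; Matts and Lachin, 1988; Rosenberger and Rukhin, 2003; Tamm and Hilgers, 2014). Li et al. (2026) found a related dependence on the allocation of crossover times in stepped-wedge trials. Our setting has no trend, and the influence function has mean zero at every entry time. Its mean *within a stratum* nevertheless changes with entry time, because longer follow-up reveals more of that stratum's excess burden. To our knowledge, the consequences for covariate adjustment have not been studied.

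We derive the limits of the adjusted and unadjusted AUC estimators under staggered entry and give a necessary and sufficient condition for universal applicability. We then show how far the size of the test can move, and find the sharp worst-case loss from adjustment under urn designs. Finally, we give a weighted estimator for which both guarantees hold. Its ingredients come from earlier work on calibration and censoring augmentation, credited in Section 2.2.3.

Section 2 states the results, Section 3 evaluates them in closed-form examples, and Section 4 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Area Under the Mean Cumulative Function with Staggered Entry

The late part of an MCF is estimated from early entrants only. What matters at follow-up time $u$ is therefore the imbalance among subjects enrolled at least $u$ before the closing date. Baseline adjustment corrects for the imbalance in the whole sample. The difference between these two imbalances remains in the estimator, and its distribution depends on the scheme.

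### 2.1 Data and estimand

Number the subjects $i=1,\dots,n$ in order of enrollment. The vector $O_i$ contains the stratum $Z_i$, covariates $X_i$ and a dropout time $C_i^\circ$. For each arm $j=0,1$, it also contains a terminal event time $D_{ij}$ and a counting process $N^*_{ij}$ that starts at zero and has no jumps after $D_{ij}$. Dropout and terminal times may be infinite. The $O_i$ are i.i.d. copies of $O$.

The administrative censoring times $A_1\ge\dots\ge A_n$ are the ordered values of an i.i.d. sample from the law of a variable $A$. They are independent of the $O_i$ and the treatment indicators $I_i$, jointly. Put $C_i=A_i\wedge C_i^\circ$, $D_i=D_{iI_i}$, $T_i=C_i\wedge D_i$ and $N_i(t)=N^*_{iI_i}(t\wedge C_i)$. We observe $\{Z_i,X_i,I_i,N_i(\cdot),T_i,\mathbb I(D_i\le C_i)\}$. Write

$$G(u)=\mathbb P(A\ge u),\qquad K(u)=G(u)\,\mathbb P(C^\circ\ge u),\qquad M(u)=\#\{i:A_i\ge u\}.$$

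Taking $G\equiv1$ gives the usual model with i.i.d. censoring. Throughout, $\int_a^b$ is an integral over $(a,b]$.

The MCF is $\mu_j(t)=\mathbb E N_j^*(t)$, its area is $U_j=\int_0^\tau(\tau-u)\,d\mu_j(u)$, and the estimand is $\Delta=U_1-U_0$. By the delta method, the results also hold for $\log(U_1/U_0)$ when both areas are positive, after dividing the arm-$j$ influence functions by $U_j$.

Let $\pi_1=\pi\in(0,1)$ and $\pi_0=1-\pi$ be the target proportions, and let $n_j$ be the arm sizes. Define $V=(1,X^\top)^\top$ and the standardized assignments and imbalances

$$\varepsilon_i=\frac{I_i-\pi}{\sqrt{\pi_0\pi_1}},\qquad S_z(k)=\sum_{i\le k}\varepsilon_i\,\mathbb I(Z_i=z).$$

We assume the following throughout.

- **(C1)** $A$, $C^\circ$, $D_0$ and $D_1$ have no atoms in $[0,\tau]$, $C^\circ$ is independent of the rest of $O$, and $K(\tau)>0$.
- **(C2)** $Z$ has finitely many levels, with probabilities $p_z>0$, and each $\mathbb I(Z=z)$ is a linear function of $V$. Both $X$ and $N_j^*(\tau)$ have finite fourth moments, and $\mathbb E\{\mathbb I(D_j>\tau)VV^\top\}$ is positive definite.
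- **(C3)** Given $Z_1,\dots,Z_n$, the assignment vector is independent of $O_1,\dots,O_n$ and each $I_i$ has mean $\pi$. Moreover, $\max_{k\le n}\mathbb E S_z(k)^2=O(n)$.

Besides simple randomization, we consider four kinds of scheme, each run independently within strata. For a stratum of $m$ subjects, they are as follows.

- *Permuted blocks* of bounded size, or the biased coin of Efron (1971) with $\pi=1/2$.
- *Random allocation*: a uniformly chosen subset of $\pi m$ subjects, randomly rounded, is treated.
- *Truncated binomial* (Blackwell and Hodges, 1957), with $\pi=1/2$: a fair coin is tossed until one arm has $\lceil m/2\rceil$ subjects, and the rest go to the other arm.
- The *$\rho$-coin* (Smith, 1984), with $\pi=1/2$ and $\rho>0$: given current arm sizes $m_0,m_1$, the next subject is treated with probability $m_0^\rho/(m_0^\rho+m_1^\rho)$. The first toss is fair. The case $\rho=1$ is the urn design of Wei (1978).

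All of these satisfy (C3). So does minimization (Pocock and Simon, 1975) with equal allocation and the squared imbalance measure. For that scheme, Hu and Zhang (2020, Theorems 3.1 and 3.2) prove that $\mathbb E S_z(k)^2=O(k)$ and that the marginal imbalances have bounded moments.

### 2.2 Nonparametric Covariate Adjustment

#### 2.2.1 Preparation

Define the burden remaining after time $t$, its mean among survivors, and the residual:

$$\xi_j(t)=\int_t^\tau(\tau-u)\,dN_j^*(u),\qquad r_j(t)=\mathbb E\{\xi_j(t)\mid D_j>t\},\qquad e_j(t)=\xi_j(t)-\mathbb I(D_j>t)r_j(t).$$

The influence function of the Ghosh–Lin area $\hat U_j$ can be written as

$$\psi_j=-\int_0^\tau\frac{\mathbb I(C\ge u)}{K(u)}\,de_j(u),\qquad C=A\wedge C^\circ. \tag{1}$$

Let $\hat\psi_i$ be the within-arm plug-in estimate used by Sun et al. (2024), and let $\hat\beta_j$ be the least squares coefficient of $\hat\psi_i$ on $X_i-\bar X$ in arm $j$. The unadjusted estimator is $\hat\Delta=\hat U_1-\hat U_0$. With $\bar X_j$ denoting the arm means, their adjusted estimator and $n$ times its squared standard error are

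$$\hat\Delta^{(a)}=\hat\Delta-(\bar X_1-\bar X)^\top\hat\beta_1+(\bar X_0-\bar X)^\top\hat\beta_0,$$

$$\hat\sigma^2_{CL}=\sum_j\frac{n}{n_j^2}\sum_{i:I_i=j}\hat\psi_i^2-\frac{n_0n_1}{n^2}\hat\beta^\top\hat\Sigma_X\hat\beta,\qquad \hat\beta=\sum_j\frac n{n_j}\hat\beta_j .$$

Here $\hat\Sigma_X$ is the sample version of $\Sigma_X=\operatorname{Var}(X)$. The test statistic is $\mathcal T_{CL}=\sqrt n\,\hat\Delta^{(a)}/\hat\sigma_{CL}$. With $\beta_j=\Sigma_X^{-1}\operatorname{Cov}(X,\psi_j)$ and $\beta=\sum_j\beta_j/\pi_j$, put

$$\sigma_L^2=\sum_j\mathbb E\psi_j^2/\pi_j,\qquad \sigma_{CL}^2=\sigma_L^2-\pi_0\pi_1\beta^\top\Sigma_X\beta .$$

The effect of staggered entry depends on the excess remaining burden of each stratum,

$$\delta_j(t,z)=\mathbb E\{e_j(t)\mid Z=z\},\qquad \delta=\sqrt{\pi_0\pi_1}\,(\delta_1/\pi_1+\delta_0/\pi_0).$$

We summarize it by

$$\gamma=\mathbb E\,\delta(0,Z)^2,\qquad \kappa=\int_0^\tau\mathbb E\,\delta(t,Z)^2\,d\{1/G(t)\}. \tag{2}$$

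For a subject of stratum $z$ at relative position $s\in[0,1]$ in the enrollment sequence, define

$$h(s,z)=-\int_0^\tau\frac{\mathbb I\{s\le G(u)\}}{G(u)}\,d\delta(u,z),\qquad \bar h(z)=\int_0^1h(s,z)\,ds=\delta(0,z).$$

Write $\|h\|^2=\sum_zp_z\int_0^1h(s,z)^2ds$. Let $a_0=\sup\{u\le\tau:G(u)=1\}$ be the minimum follow-up, capped at $\tau$. Finally, let $\mathcal L_\rho$ act on the position variable by

$$(\mathcal L_\rho y)(s)=y(s)-\rho s^\rho\int_s^1y(x)x^{-\rho-1}dx .$$

#### 2.2.2 Covariate-Adjusted AUCs

The first theorem isolates the part of the adjusted estimator that depends on the scheme. It is proved in Section C of the Supplementary Materials.

**Theorem 1.** *Under the null or the alternative hypothesis, $\hat\sigma_{CL}^2\xrightarrow{p}\sigma_{CL}^2$ and*

$$\sqrt n(\hat\Delta^{(a)}-\Delta)-J_n\xrightarrow{d}N(0,\sigma_{CL}^2-\kappa),$$

*where*

$$J_n=-\frac1{\sqrt n}\sum_z\int_0^\tau\left\{\frac{S_z(M(u))}{G(u)}-S_z(n)\right\}d\delta(u,z). \tag{3}$$

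*For the schemes in Table 1, $\sqrt n(\hat\Delta^{(a)}-\Delta)$ and $\sqrt n(\hat\Delta-\Delta)$ have centered normal limits with the variances shown. The second row also holds under minimization if every $\delta(t,\cdot)$ is additive in the minimization factors. The adjusted estimator has the same limit under all schemes satisfying (C3) if and only if $\kappa=0$.*

**Table 1.** Asymptotic variances under staggered entry.

| Scheme | Adjusted | Unadjusted |
|---|---|---|
| Simple | $\sigma_{CL}^2$ | $\sigma_L^2$ |
| Permuted blocks, Efron's coin | $\sigma_{CL}^2-\kappa$ | $\sigma_L^2-\gamma-\kappa$ |
| Random allocation | $\sigma_{CL}^2$ | $\sigma_L^2-\gamma$ |
| Truncated binomial | $\sigma_{CL}^2+\mathbb E\,\delta(a_0,Z)^2$ | $\sigma_L^2-\gamma+\mathbb E\,\delta(a_0,Z)^2$ |
| $\rho$-coin | $\sigma_{CL}^2-\kappa+\Vert\mathcal L_\rho(h-\bar h)\Vert^2$ | $\sigma_L^2-\gamma-\kappa+\Vert\mathcal L_\rho h\Vert^2$ |

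By (2), $\kappa>0$ whenever the strata differ in remaining burden, as measured by $\delta$, over a period in which administrative censoring occurs. The schemes in rows two to four all end with bounded imbalance in every stratum, so the i.i.d. theory treats them alike. Under staggered entry, they make the adjusted test conservative, exact and anti-conservative, respectively, when $\kappa$ and $\mathbb E\,\delta(a_0,Z)^2$ are positive.

The failure extends beyond Table 1. Call a scheme *open-ended* if $(Z_i,I_i)_{i\le n}$ is the initial segment of one infinite sequence. Permuted blocks, biased coins and minimization are examples. A *contrast* is a function $c$ with $\mathbb Ec(Z)=0$ and $\mathbb Ec(Z)^2=1$.

**Theorem 2.** *Fix $\alpha\in(0,1)$, $\eta>0$ and a law for $Z$ with at least two levels.*

*(a) Suppose that the scheme is open-ended and that $n^{-1/2}\sum_i\varepsilon_ic(Z_i)\xrightarrow{d}N(0,v)$ for some contrast $c$ and some $v\ge0$. Then there are laws for $A$ and $O$, with identical arms, such that*

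$$\limsup_n\left|\mathbb P(|\mathcal T_{CL}|>z_{\alpha/2})-\mathbb P\{|N(0,v)|>z_{\alpha/2}\}\right|\le\eta .$$

*(b) Under the truncated binomial design, there are such laws for which the limiting size exceeds $1-\eta$.*

Simple randomization has $v=1$. An open-ended scheme with normal imbalance limits can therefore give an exact test for all laws only if it balances no contrast better or worse than simple randomization does. Permuted blocks have $v=0$, as does minimization for a contrast in one factor, so the size can be arbitrarily small under both. Simulations by Zhao et al. (2024) and Tao and Zhang (2026) indicate that minimization can have $v>1$ for interaction contrasts. Whenever it does, part (a) gives an inflated size even after adjustment for all joint strata.

We turn to the second guarantee. Theorems 2 and 3 are proved in Section D.

**Theorem 3.** *Under the $\rho$-coin, the asymptotic variance of $\hat\Delta^{(a)}$ is at most*

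$$\frac{(1+\rho)^2}{1+2\rho}$$

*times that of $\hat\Delta$. With at least two strata, no smaller constant is valid, even if the arms are identical, events are Poisson within strata, and $X$ consists of the stratum indicators. For Wei's urn design, the sharp constant is $4/3$.*

An urn corrects early imbalance with later assignments. The final imbalance then says more about late entrants, whereas the estimator relies more on early ones, and the regression overcorrects.

#### 2.2.3 Recalibrated AUCs

The remedy is to restore covariate balance whenever the risk set loses a subject to censoring. In arm $j$, give a subject at risk at time $u$ the weight $V_i^\top\lambda_j(u)$. The left-continuous step function $\lambda_j$ starts from

$$\lambda_j(0)=\Big(\sum_{i:I_i=j}V_iV_i^\top\Big)^{-1}\bar V,$$

where $\bar V$ is the mean over both arms. At each observed censoring time $t\le\tau$, it is updated by

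$$\lambda_j(t+)=\lambda_j(t)+\Big(\sum_{i:I_i=j,\,T_i>t}V_iV_i^\top\Big)^{-1}\sum_{i:I_i=j,\,C_i=t<D_i}V_iV_i^\top\lambda_j(t). \tag{4}$$

This update preserves the weighted total of $V$ among survivors. The matrices are invertible with probability tending to one. Define

$$\tilde U_j=\sum_{i:I_i=j}\int_0^\tau(\tau-u)V_i^\top\lambda_j(u)\,dN_i(u),\qquad\tilde\Delta=\tilde U_1-\tilde U_0 .$$

The calculation needs neither entry dates nor reasons for censoring.

The recursion combines redistribution to the right (Efron, 1967; Malani, 1995) with linear calibration (Deville and Särndal, 1992). Lou et al. (2026) and Zhang et al. (2026) calibrate once, at baseline. With $V=1$, the recursion returns $\hat U_j$. With stratum indicators alone, it returns the stratum-standardized estimator, which Zhai and Hu (2026) study for restricted means. In general, its influence function is a linear version of the augmentation for both randomization and censoring developed by Lu and Tsiatis (2008); see Cortese and Scheike (2022) and Genetti (2023) for recurrent events. Those works use censoring augmentation to gain precision. Here it also removes the dependence on the scheme, by centering the residuals within strata at every time. This is a time-indexed form of the condition of Bannick et al. (2025).

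Let $b_j(t)=[\mathbb E\{\mathbb I(D_j>t)VV^\top\}]^{-1}\mathbb E\{V\xi_j(t)\}$. For variance estimation, let $w_j$ be $n_j\lambda_j$ computed with $V=1$, and set

$$\hat b_j(t)=\Big\{w_j(t+)\sum_{i:I_i=j,\,T_i>t}V_iV_i^\top\Big\}^{-1}\sum_{i:I_i=j}V_i\int_t^\tau(\tau-u)w_j(u)\,dN_i(u),$$

$$\hat\phi_i=\int_0^{T_i\wedge\tau}w_{I_i}(u)\big[(\tau-u)\,dN_i(u)+d\{\mathbb I(D_i>u)V_i^\top\hat b_{I_i}(u)\}\big],$$

$$\hat\sigma_*^2=\sum_j\frac n{n_j^2}\sum_{i:I_i=j}\hat\phi_i^2+\frac1n\sum_{i=1}^n\big[(V_i-\bar V)^\top\{\hat b_1(0)-\hat b_0(0)\}\big]^2 .$$

The following theorem is proved in Section E.

**Theorem 4.** *Under every scheme satisfying (C3), $\sqrt n(\tilde\Delta-\Delta)\xrightarrow{d}N(0,\sigma_*^2)$ and $\hat\sigma_*^2\xrightarrow{p}\sigma_*^2$, where*

$$\sigma_*^2=\sigma_{CL}^2-\sum_j\frac1{\pi_j}\int_0^\tau\mathbb E\big[\mathbb I(D_j>t)\{V^\top b_j(t)-r_j(t)\}^2\big]\,d\{1/K(t)\}\ \le\ \sigma_{CL}^2-\kappa. \tag{5}$$

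*Under every such scheme, each weak limit point of $\sqrt n(\hat\Delta^{(a)}-\Delta)$ or of $\sqrt n(\hat\Delta-\Delta)$ has variance at least $\sigma_{CL}^2-\kappa$.*

When $\sigma_*>0$, the interval $\tilde\Delta\pm z_{\alpha/2}\hat\sigma_*/\sqrt n$ therefore has limiting coverage $1-\alpha$ under all these schemes, including minimization. No regression model needs to be correct.

## 3 Numerical Examples

### 3.1 Setting

The values in this section are computed from the limit formulas and are not simulation results. Take $\tau=1$, $\pi=1/2$, identical arms, and no deaths or dropouts. Two equally likely strata have Poisson rates $\Lambda(1\pm\frac12)\ell u^{\ell-1}$, so that $\Lambda$ is the mean number of events by time $\tau$. The only covariate is the stratum.

Let $A$ be uniform on $(0,L)$ and let $L\downarrow1$. This describes an early analysis during steady accrual. By dominated convergence, the quantities of Section 2 tend to

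$$h(s,\pm)=\pm\Lambda(1-s)^\ell,\qquad\gamma=\frac{\Lambda^2}{(\ell+1)^2},\qquad\kappa=\frac{\ell^2\gamma}{2\ell+1},\qquad\sigma_*^2=\sigma_{CL}^2-\kappa=\frac{4\Lambda}{\ell+1}.$$

### 3.2 Results

Table 2 describes the adjusted analysis at a nominal level of 5%. "Ratio" is the true variance divided by the reported variance. "Power" is the probability of rejecting a value at distance $2.80\,\sigma_*/\sqrt n$ from the truth. The recalibrated analysis has ratio 1, size 5% and power 80% in every row and under every scheme.

**Table 2.** Limiting behavior of the adjusted analysis.

| $\ell$ | $\Lambda$ | Blocks: ratio | Blocks: size (%) | Blocks: power (%) | Truncated binomial: ratio | Truncated binomial: size (%) |
|---|---|---|---|---|---|---|
| 1 | 2 | 0.92 | 4.1 | 78 | 1.23 | 7.7 |
| 1 | 8 | 0.75 | 2.4 | 70 | 1.75 | 13.8 |
| 1 | 24 | 0.50 | 0.6 | 51 | 2.50 | 21.5 |
| 2 | 2 | 0.88 | 3.7 | 76 | 1.15 | 6.7 |
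| 2 | 8 | 0.65 | 1.5 | 65 | 1.43 | 10.2 |
| 2 | 24 | 0.38 | 0.2 | 36 | 1.77 | 14.1 |

Under Wei's urn design, the adjusted variance minus the unadjusted variance is $\gamma(\ell-2)/\{3(\ell+2)\}$. Adjustment thus gains nothing when the event rate grows linearly, and it loses precision when $\ell>2$.

### 3.3 Practical Implications

The effect is largest for frequent events and short minimum follow-up, and it can be small otherwise. Sun et al. (2024) simulate a linearly increasing rate with $\tau=2$ and censoring uniform on $(1,2)$. If that censoring is taken to be administrative and deaths are ignored, (2) gives $\kappa=17\gamma/160$ under the null hypothesis.

A simple bound is also available. Suppose that there are no deaths, that all stratum rates are multiples of one nonincreasing function, and that $G(t)\ge1-t/\tau$. Then $|\delta(t,z)|\le(1-t/\tau)^2|\delta(0,z)|$, and integration by parts gives

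$$\kappa\le\gamma\int_0^1\frac{x}{1-x}\,4(1-x)^3\,dx=\frac\gamma3 .$$

A design-stage simulation will show these effects only if the administrative censoring times are sorted before the randomization algorithm is run.

## 4 Discussion

Under covariate-adaptive randomization, staggered entry cannot be represented by i.i.d. censoring times. Theorems proved for i.i.d. censoring remain correct in that model, but their variance formulas need not describe a trial with a common closing date. Baseline adjustment then loses universal applicability and can lose precision. Recalibration throughout follow-up recovers both properties without modeling the scheme.

Taking $N^*(t)=\mathbb I(D\le t)$ makes $U_j$ equal to $\tau$ minus the restricted mean survival time. Theorems 1 and 4 and the upper bound in Theorem 3 therefore cover that estimand too. We expect a similar effect for the covariate-adjusted log-rank test, but have not treated it here.

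The results have limitations. They are asymptotic, with fixed numbers of strata and covariates, and they exclude event-driven closing dates. The extremes in Theorems 2 and 3 are approached with high event rates and specially chosen accrual. The truncated binomial design requires stratum sizes to be known in advance. The recalibrated weights can be negative, and their behavior in small risk sets remains to be studied. They also ignore past events, so we do not claim semiparametric efficiency.

## References

Bannick, M. S., Shao, J., Liu, J., Du, Y., Yi, Y. and Ye, T. (2025). A general form of covariate adjustment in clinical trials under covariate-adaptive randomization. *Biometrika* 112.

Blackwell, D. and Hodges, J. L. (1957). Design for the control of selection bias. *Ann. Math. Statist.* 28.

Bugni, F. A., Canay, I. A. and Shaikh, A. M. (2018). Inference under covariate-adaptive randomization. *J. Amer. Statist. Assoc.* 113.

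Claggett, B. L. et al. (2022). Quantifying treatment effects in trials with multiple event-time outcomes. *NEJM Evidence* 1.

Cortese, G. and Scheike, T. H. (2022). Efficient estimation of the marginal mean of recurrent events. *J. R. Stat. Soc. C* 71.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* 87.

Efron, B. (1967). The two sample problem with censored data. *Proc. Fifth Berkeley Symp.* 4.

Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika* 58.

Genetti, L. (2023). *Efficient estimation of the marginal mean of recurrent events in randomized clinical trials.* Master's thesis, University of Padua.

Ghosh, D. and Lin, D. Y. (2000). Nonparametric analysis of recurrent events and death. *Biometrics* 56.

Hu, F. and Zhang, L.-X. (2020). On the theory of covariate-adaptive designs. arXiv:2004.02994.

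Kim, R. C., Gilbert, B., Zabih, R., Santacatterina, M. and Díaz, I. (2026). Data-adaptive and model-robust covariate adjustment for time-to-event outcomes in stratified randomized trials. arXiv:2604.28047.

Li, L., Lin, T., Chen, Y. and Tu, X. M. (2026). Surrogate-assisted estimation of exposure-time effects in stepped-wedge trials with administratively censored outcomes. arXiv:2603.10405.

Lou, Z., Shao, J., Qian, Y., Wang, T., Yi, Y., Du, Y. and Ye, T. (2026). Shape-preserving covariate adjustment via empirical likelihood in randomized experiment. arXiv:2608.19423.

Lu, X. and Tsiatis, A. A. (2008). Improving the efficiency of the log-rank test using auxiliary covariates. *Biometrika* 95.

Malani, H. M. (1995). A modification of the redistribution to the right algorithm using disease markers. *Biometrika* 82.

Matts, J. P. and Lachin, J. M. (1988). Properties of permuted-block randomization in clinical trials. *Control. Clin. Trials* 9.

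Pocock, S. J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. *Biometrics* 31.

Rosenberger, W. F. and Rukhin, A. L. (2003). Bias properties and nonparametric inference for truncated binomial randomization. *J. Nonparametr. Stat.* 15.

Smith, R. L. (1984). Properties of biased coin designs in sequential clinical trials. *Ann. Statist.* 12.

Sun, J., Wang, T., Yi, Y., Ye, T., Shao, J. and Du, Y. (2024). Improve the precision of area under the curve estimation for recurrent events through covariate adjustment. arXiv:2410.24163.

Tamm, M. and Hilgers, R.-D. (2014). Chronological bias in randomized clinical trials arising from different types of unobserved time trends. *Methods Inf. Med.* 53.

Tao, Y. and Zhang, L.-X. (2026). An improved minimization method: eliminating shift and variance inflation while maintaining marginal balance. arXiv:2611.08378.

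Wang, B., Susukida, R., Mojtabai, R., Amin-Esmaeili, M. and Rosenblum, M. (2023). Model-robust inference for clinical trials that improve precision by stratified randomization and covariate adjustment. *J. Amer. Statist. Assoc.* 118.

Wei, L. J. (1978). The adaptive biased coin design for sequential experiments. *Ann. Statist.* 6.

Ye, T., Shao, J. and Yi, Y. (2024). Covariate-adjusted log-rank test: guaranteed efficiency gain and universal applicability. *Biometrika* 111.

Zhai, G. and Hu, F. (2026). Strong simultaneous inference for restricted mean survival time processes in multi-arm trials under covariate-adaptive randomization. arXiv:2610.27466.

Zhang, B., Chen, Y., Du, Y. and Wang, T. (2026). Bridging balancing weights and augmentation in covariate-adjusted analyses with time-to-event endpoints: theory and practical recommendations. arXiv:2608.06774.

Zhao, Z., Song, Y., Jiang, W. and Tu, D. (2024). Consistent covariances estimation for stratum imbalances under minimization method for covariate-adaptive randomization. *Scand. J. Statist.* 51.

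---

# Supplementary Materials

## A Averages and Sums Under Staggered Entry

The $O_i$ are i.i.d. and independent of the $A_i$. Hence any symmetric function of the pairs $(O_i,A_i)$ has the same law as under i.i.d. sampling of $(O,A)$, with $O$ and $A$ independent. We refer to this as *symmetry*. The constant $c_0$ may change from line to line.

**Lemma 1.** *For square-integrable $f$ and all $u\ge0$,*

$$\mathbb E\Big|\sum_{i:I_i=j,\,A_i\ge u}f(O_i)-\pi_jM(u)\,\mathbb Ef(O)\Big|\le c_0\{n\,\mathbb Ef(O)^2\}^{1/2}. \tag{6}$$

*For integrable $g$, $n^{-1}\sum_{i:I_i=j}g(O_i,A_i)\xrightarrow{p}\pi_j\mathbb Eg(O,A)$.*

*Proof.* Put $\bar f(z)=\mathbb E\{f(O)\mid Z=z\}$. The difference in (6) is

$$\sum_{i\le M(u)}\Big[\mathbb I(I_i=j)\{f(O_i)-\bar f(Z_i)\}+\{\mathbb I(I_i=j)-\pi_j\}\bar f(Z_i)+\pi_j\{\bar f(Z_i)-\mathbb Ef\}\Big],$$

and $M(u)$ is independent of the summands. Each of the three sums has second moment at most $c_0n\mathbb Ef^2$. This follows from conditional independence for the first, from (C3) for the second, and from independence for the third.

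The last assertion now holds for $g=f(O)\mathbb I(A\ge u)$. Such functions span a dense subspace of $L^1$. By symmetry, replacing $g$ with $g'$ changes the average by at most $\mathbb E|g-g'|$ in mean, which completes the proof. ∎

We use three standard facts.

- **(F1)** Lemma 1 holds uniformly in $t\in[0,\tau]$ for differences of integrable monotone processes $g_t$. Apply it to the values and one-sided limits on a finite grid, as in the Glivenko–Cantelli theorem.
- **(F2)** Suppose that $f_n\to f$ and $g_n\to g$ uniformly, that $f$ has bounded variation, and that the $g_n$ are right-continuous with uniformly bounded variation. Then $\int_0^tf_n\,dg_n\to\int_0^tf\,dg$ uniformly. To see this, approximate $f$ uniformly by step functions. The same holds in probability.
- **(F3)** The process $Y(t)=\mathbb I(C>t)/K(t)$ is a martingale with $\mathbb EY(t)^2=1/K(t)$. If $y$ is right-continuous, has bounded variation and satisfies $y(\tau)=0$, then
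$$-\int_0^\tau\frac{\mathbb I(C\ge u)}{K(u)}\,dy(u)=y(0)+\int_0^\tau y\,dY .$$
For fixed $y$, the last integral has mean zero and variance $\int_0^\tau y^2\,d(1/K)$. The same holds with $(A,G)$ in place of $(C,K)$.

The next lemma adapts the decomposition of Bugni et al. (2018) by conditioning on follow-up as well as strata. Let $\zeta_0(O,A)$ and $\zeta_1(O,A)$ be centered and square-integrable, and write $\bar\zeta_j(z,a)=\mathbb E\{\zeta_j(O,a)\mid Z=z\}$. Define

$$\Psi_n=n^{-1/2}\sum_i\zeta_{I_i}(O_i,A_i),\qquad\sigma^2=\sum_j\pi_j\mathbb E\zeta_j^2,$$

$$d=\sqrt{\pi_0\pi_1}\,(\bar\zeta_1-\bar\zeta_0),\qquad J_n^\zeta=n^{-1/2}\sum_i\varepsilon_i\,d(Z_i,A_i).$$

**Lemma 2.** *(i) $\Psi_n-J_n^\zeta\xrightarrow{d}N(0,\sigma^2-\mathbb Ed^2)$.*

*(ii) If the conditional law of $J_n^\zeta$ given $(Z_i,A_i)_{i\le n}$ tends in probability to $N(0,v)$, then $\Psi_n\xrightarrow{d}N(0,\sigma^2-\mathbb Ed^2+v)$.*

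*(iii) If $J_n^\zeta$ is bounded in $L^2$, every weak limit point of $\Psi_n$ has variance at least $\sigma^2-\mathbb Ed^2$.*

*Proof.* Put $\bar\zeta=\sum_j\pi_j\bar\zeta_j$. Then $\Psi_n=R_n+L_n+J_n^\zeta$, where

$$R_n=n^{-1/2}\sum_i\{\zeta_{I_i}(O_i,A_i)-\bar\zeta_{I_i}(Z_i,A_i)\},\qquad L_n=n^{-1/2}\sum_i\bar\zeta(Z_i,A_i).$$

Given $\mathcal F=\sigma(Z_i,I_i,A_i:i\le n)$, the summands of $R_n$ are independent and centered. By Lemma 1, its conditional variance tends to $\sigma_R^2=\sum_j\pi_j\mathbb E(\zeta_j-\bar\zeta_j)^2$. By symmetry, the mean of the conditional Lindeberg sum is at most

$$\sum_j\mathbb E\big[(\zeta_j-\bar\zeta_j)^2\,\mathbb I\{|\zeta_j-\bar\zeta_j|>\eta\sqrt n\}\big]\to0 .$$

Hence $\mathbb E(e^{\mathrm itR_n}\mid\mathcal F)\xrightarrow{p}e^{-t^2\sigma_R^2/2}$. Symmetry also gives $L_n\xrightarrow{d}N(0,\mathbb E\bar\zeta^2)$, and expanding squares gives $\sigma^2=\sigma_R^2+\mathbb E\bar\zeta^2+\mathbb Ed^2$. Parts (i) and (ii) follow by conditioning characteristic functions first on $\mathcal F$ and then on $(Z_i,A_i)_{i\le n}$.

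For (iii), pass to a subsequence along which $(R_n,L_n,J_n^\zeta)$ converges in law to $(R,L,J)$. Then $R$ is independent of $(L,J)$. By (C3), $\mathbb E(L_nJ_n^\zeta)=0$. The product is uniformly integrable, because $L_n^2$ is uniformly integrable and $J_n^\zeta$ is bounded in $L^2$. Thus $\operatorname{Cov}(L,J)=0$, and the variance of $R+L+J$ is at least $\sigma_R^2+\mathbb E\bar\zeta^2$. ∎

## B Linearization of the Estimators

Define

$$\tilde e_j(t)=\xi_j(t)-\mathbb I(D_j>t)V^\top b_j(t),\qquad\phi_j=-\int_0^\tau\frac{\mathbb I(C\ge u)}{K(u)}\,d\tilde e_j(u).$$

The normal equations give $\mathbb E\{V\tilde e_j(t)\}=0$. By (C2), the total variation of $\tilde e_j$ is at most $c_0\{N_j^*(\tau)+|V|\}$.

**Lemma 3.** *For $j=0,1$,*

$$\sqrt n\{\tilde U_j-b_j(0)^\top\bar V\}=\frac1{\pi_j\sqrt n}\sum_{i:I_i=j}\phi_{ij}+o_p(1),\qquad\sqrt n(\hat U_j-U_j)=\frac1{\pi_j\sqrt n}\sum_{i:I_i=j}\psi_{ij}+o_p(1).$$

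*Proof.* All sums are over arm $j$, and we mostly drop that index. If $V=1$, then (4) shows that $\lambda(u)\sum_i\mathbb I(T_i\ge u)$ is the left-continuous Kaplan–Meier estimator, so $\tilde U=\hat U$. The argument below does not use the assumption that $V$ spans the strata. It therefore suffices to prove the first expansion.

*Step 1: an exact identity.* Let $\omega_i(u)=\mathbb I(C_i\ge u)V_i^\top\lambda(u)$ and $y_i(u)=\mathbb I(D_i>u)V_i^\top b(u)$. Since $y_i(\tau)=0$, summation by parts gives

$$-\sum_i\int_0^\tau\omega_i\,dy_i=\sum_iy_i(0)\omega_i(0)+\sum_{0<t<\tau}\sum_iy_i(t)\{\omega_i(t+)-\omega_i(t)\}.$$

The first term on the right is $b(0)^\top\bar V$. Each inner sum in the second term vanishes by (4). Since $\tilde U=-\sum_i\int_0^\tau\omega_i\,d\xi_i$, we obtain

$$\sqrt n\{\tilde U-b(0)^\top\bar V\}=\int_0^\tau\theta_n^\top d\mathbb M_n, \tag{7}$$

where $\theta_n=n\lambda$ and $\mathbb M_n(u)=n^{-1/2}\sum_iV_i\{\tilde e_i(0)-\tilde e_i(u\wedge C_i)\}$.

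*Step 2: convergence of the weights.* Put $H(t)=\mathbb E\{\mathbb I(D>t)VV^\top\}$. By (F1), uniformly in probability,

$$H_n(t):=\frac1n\sum_i\mathbb I(T_i>t)V_iV_i^\top\to\pi_jK(t)H(t),$$

$$B_n(t):=\frac1n\sum_i\mathbb I(C_i\le t,\,C_i<D_i)V_iV_i^\top\to-\pi_j\int_0^tH\,dK .$$

Thus $\Gamma_n(t)=\int_0^tH_n^{-1}dB_n$ has total variation $O_p(1)$. By (F2), it tends uniformly to $\Gamma(t)$, which is $-\log K(t)$ times the identity matrix.

Recursion (4) reads $\theta_n(u)=\theta_n(0)+\int_{(0,u)}d\Gamma_n\,\theta_n$. With $\iota$ the first unit vector, $\theta(u)=\iota/\{\pi_jK(u)\}$ solves the corresponding equation for $\Gamma$. Also $\theta_n(0)\xrightarrow{p}\theta(0)$, because $\mathbb EV=\mathbb E(VV^\top)\iota$. The difference $f_n=\theta_n-\theta$ satisfies

$$f_n(u)=f_n(0)+\int_{(0,u)}d(\Gamma_n-\Gamma)\,\theta+\int_{(0,u)}d\Gamma_n\,f_n .$$

The first two terms are uniformly $o_p(1)$ by (F2). The discrete Gronwall inequality gives $\sup|f_n|=o_p(1)$.

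*Step 3: the remainder.* Replacing $\theta_n$ by $\theta$ in (7) gives the asserted linear term. It remains to show that $\int_0^\tau f_n^\top d\mathbb M_n=o_p(1)$. Let $\mathcal G=\sigma(Z_i,I_i,A_i,C_i^\circ:i\le n)$, and put $\mathbb M_n'=\mathbb E(\mathbb M_n\mid\mathcal G)$ and $\mathbb M_n''=\mathbb M_n-\mathbb M_n'$.

The functions $m_z(u)=\mathbb E\{V\tilde e(u)\mid Z=z\}$ have bounded variation and satisfy $\sum_zp_zm_z=0$. Therefore

$$d\mathbb M_n'(u)=-n^{-1/2}\sum_z\Big\{\sum_i\mathbb I(Z_i=z,\,C_i\ge u)-\pi_jM(u)\,p_z\mathbb P(C^\circ\ge u)\Big\}\,dm_z(u).$$

By (6), the total variation of $\mathbb M_n'$ has bounded mean. Hence $\int_0^\tau f_n^\top d\mathbb M_n'=o_p(1)$.

For $\mathbb M_n''$, fix $\eta>0$ and let $\nu(u)$ be the variation of $\tilde e$ on $[0,u]$. The function $\mathbb E\{|V|^2\nu(\tau)\nu(u)\}$ is bounded, nondecreasing and right-continuous. Choose a finite grid $0=t_0<t_1<\dots<t_k=\tau$ such that it increases by at most $\eta^2$ on each $[t_l,t_{l+1})$. Let $[u]$ be the last grid point not exceeding $u$, and put $\Xi_n(u)=\mathbb M_n''(u)-\mathbb M_n''([u])$. Conditional independence gives

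$$\mathbb E\{|\Xi_n(u)|^2\mid\mathcal G\}\le\eta^2/\min_zp_z\quad\text{for all }u. \tag{8}$$

The integral of $f_n$ against $\mathbb M_n''([\cdot])$ is a finite sum of terms of order $o_p(1)O_p(1)$. Since $\Xi_n(0)=\Xi_n(\tau)=0$, integration by parts and (4) give

$$\Big|\int_0^\tau f_n^\top d\Xi_n\Big|\le O_p(1)\Big\{\frac1n\sum_{i:C_i<\tau}|V_i|^2|\Xi_n(C_i)|+\int_0^\tau|\Xi_n|\,d(1/K)\Big\},$$

where the $O_p(1)$ factor does not depend on the grid. The $C_i$ are $\mathcal G$-measurable. By (8), the Cauchy–Schwarz inequality and $\mathbb E|V|^4<\infty$, the expression in braces has mean at most $c_0\eta$. Letting $\eta\downarrow0$ finishes the proof. ∎

## C Proof of Theorem 1

*Step 1: the plug-in quantities.* Within an arm, let $\bar F$ and $\Lambda^D$ be the survival function and cumulative hazard of $D$, and put $dR=d\mu/\bar F$. Since $r(u)=\int_u^\tau(\tau-s)\,d\mu(s)/\bar F(u)$, the product rule gives

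$$-de(u)=(\tau-u)\{dN^*(u)-\mathbb I(D\ge u)\,dR(u)\}-r(u)\{d\mathbb I(D\le u)-\mathbb I(D\ge u)\,d\Lambda^D(u)\}.$$

Because $\mathbb P(T\ge u)=\bar F(u)K(u)$, expression (1) is the influence function $P_i-Q_i$ of Sun et al. (2024). Its plug-in version has the form

$$\hat\psi_i=\int_0^\tau\hat f_1\,dN_i+\hat f_2(T_i)\,\mathbb I(D_i\le C_i\wedge\tau)+\hat f_3(T_i\wedge\tau).$$

The three functions are ratios and integrals of the empirical at-risk, Kaplan–Meier and Nelson–Aalen curves. They are uniformly consistent by (F1), (F2) and Step 2 of Lemma 3. Thus $|\hat\psi_i-\psi_{iI_i}|\le o_p(1)\{1+N_i(\tau)\}$, uniformly in $i$. Lemma 1 now gives $\hat\beta_j\xrightarrow{p}\beta_j$ and $\hat\sigma_{CL}^2\xrightarrow{p}\sigma_{CL}^2$.

*Step 2: the design terms.* Write $X^c=X-\mathbb EX$. By (6),

$$\sqrt n(\bar X_j-\bar X)=\frac{2j-1}{\pi_j\sqrt n}\sum_i(I_i-\pi)X_i^c+o_p(1)=O_p(1).$$

Together with Lemma 3, this shows that both centered and scaled estimators equal $\Psi_n+o_p(1)$, with

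$$\zeta_j=\frac{2j-1}{\pi_j}\psi_j\quad\text{for }\hat\Delta,\qquad\zeta_j=\chi+\frac{2j-1}{\pi_j}(\psi_j-\beta_j^\top X^c)\quad\text{for }\hat\Delta^{(a)}, \tag{9}$$

where $\chi=(\beta_1-\beta_0)^\top X^c$. Expanding squares gives $\sigma^2=\sigma_L^2$ and $\sigma^2=\sigma_{CL}^2$, respectively.

For $\hat\Delta$, averaging over dropout gives

$$d(z,a)=-\int_0^\tau\frac{\mathbb I(a\ge u)}{G(u)}\,d\delta(u,z).$$

By (F3), $\mathbb Ed(z,A)=\delta(0,z)$ and $\mathbb Ed^2=\gamma+\kappa$.

Fact (F3) also gives $\operatorname{Cov}(X,\psi_j)=\operatorname{Cov}\{X,\xi_j(0)\}$, so $\beta_j^\top X^c=e_j(0)-\tilde e_j(0)$. Since $V$ spans the strata, the normal equations imply

$$\mathbb E\{\tilde e_j(t)\mid Z\}=0\quad\text{for all }t. \tag{10}$$

Hence $\mathbb E(\beta_j^\top X^c\mid Z)=\delta_j(0,Z)$. Adjustment therefore replaces $d(z,a)$ by $d(z,a)-\delta(0,z)$, whose second moment is $\kappa$. Since $A_i\ge u$ exactly when $i\le M(u)$, the corresponding $J_n^\zeta$ is (3). Lemma 2(i) proves the asserted limit of $\sqrt n(\hat\Delta^{(a)}-\Delta)-J_n$.

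For later use, Jensen's inequality gives $\pi_0\pi_1\beta^\top\Sigma_X\beta\ge\gamma$, so

$$0\le\sigma_{CL}^2-\kappa\le\sigma_L^2-\gamma-\kappa . \tag{11}$$

*Step 3: imbalance within one stratum.* Let $\Sigma_k$ be the sum of the first $k$ standardized assignments in a stratum of size $m$. We claim that $\mathbb E\Sigma_k^2\le c_0m$ for each scheme in Table 1, and that

$$m^{-1/2}\Sigma_k\xrightarrow{d}\int_0^1\mathcal L\,\mathbb I_{[0,s]}\,dW .$$

The convergence is joint over finitely many indices with either $k/m\to s<1$, or $k=m$ and $s=1$. Here $W$ is Brownian motion. In the order of the rows of Table 1,

$$\mathcal Ly=y,\qquad 0,\qquad y-\textstyle\int_0^1y,\qquad y-y(1),\qquad\mathcal L_\rho y .$$

The first and third cases are the central limit theorems for independent sampling and for sampling without replacement. In the second case, $\mathbb E\Sigma_k^2$ is bounded.

For the truncated binomial design, the probability that an assignment is forced by time $sm$ tends to zero when $s<1$, and $|\Sigma_m|\le1$. Moreover, $|\Sigma_k|$ is at most the maximum absolute value of the underlying $m$-step random walk. Doob's inequality gives the moment bound.

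The limit for the $\rho$-coin is due to Smith (1984), and we include a short proof. With $x=\Sigma_k/k$, the conditional mean of the next assignment has sign opposite to $x$ and equals $-\rho x+O(x^2)$. Thus $\mathbb E\Sigma_k^2\le k$, and

$$(k+1)^\rho\Sigma_{k+1}-k^\rho\Sigma_k=(k+1)^\rho\varepsilon_{k+1}'+\varrho_k,\qquad\mathbb E|\varrho_k|=O(k^{\rho-1}).$$

The $\varepsilon_k'$ are bounded martingale differences whose conditional variances tend to 1 in $L^1$. The remainders sum to $O_p(m^\rho)$, which is negligible on the scale $m^{\rho+1/2}$. The martingale central limit theorem gives the limit $\int_0^s(x/s)^\rho\,dW(x)$. This is the claim, since $(\mathcal L_\rho\mathbb I_{[0,s]})(x)=(x/s)^\rho\,\mathbb I(x\le s)$.

*Step 4: the limits.* Condition on $(Z_i,A_i)_{i\le n}$. The number of stratum-$z$ subjects among the first $M(u)$, divided by $n$, tends uniformly in probability to $p_zG(u)$. By passing to subsequences, we may take this convergence to be almost sure. Also, $M(u)=n$ whenever $G(u)=1$. By Step 3, the processes $n^{-1/2}S_z(M(u))$ have bounded conditional second moments, and their finite-dimensional distributions converge to those of

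$$\sqrt{p_z}\int_0^1\mathcal L\,\mathbb I_{[0,G(u)]}\,dW_z,$$

with independent Brownian motions $W_z$.

These two properties imply convergence of integrals against finite signed measures. Indeed, write such an integral as a mean under a probability measure, and replace it by an average over $k$ independent draws of $u$. The mean squared error is at most $c_0/k$, both for each $n$ and in the limit. For fixed $k$, the average converges in law.

The design terms of $\hat\Delta$ and $\hat\Delta^{(a)}$ therefore have conditional normal limits with variances $\|\mathcal Lh\|^2$ and $\|\mathcal L(h-\bar h)\|^2$. For uniform $s$, the process $\mathbb I\{s\le G(\cdot)\}$ has the law of $\mathbb I(A\ge\cdot)$. Hence $\|h\|^2=\gamma+\kappa$ and $\|h-\bar h\|^2=\kappa$. Also $h(1,z)=\delta(0,z)-\delta(a_0,z)$, so

$$\|h-h(1,\cdot)\|^2=\kappa+\mathbb E\,\delta(a_0,Z)^2 .$$

Lemma 2(ii) now gives Table 1.

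Under minimization with additive $\delta$, both design terms are integrals of marginal imbalances divided by $\sqrt n$. They tend to zero in $L^1$, which gives the second row.

Finally, if $\kappa=0$, the adjusted $d$ vanishes almost surely, so $J_n=0$ under every scheme. If $\kappa>0$, the first two rows of Table 1 differ. ∎

## D Proofs of Theorems 2 and 3

Both proofs use the same family of outcome laws. There are no deaths or dropouts, and $X$ consists of all but one of the stratum indicators. Given $Z=z$, events in either arm are Poisson with rate $\Lambda\{1+\omega c(z)g(u)\}$. Here $c$ is a contrast, $g$ is bounded, and $\omega>0$ is small enough to keep the rate positive. Then

$$-d\delta(u,z)=\frac{\Lambda\omega}{\sqrt{\pi_0\pi_1}}\,c(z)(\tau-u)g(u)\,du . \tag{12}$$

Since $X$ is a function of $Z$, we have $\sigma_L^2-\sigma_{CL}^2=\gamma$. Decomposing the variance of $\psi_j$ given $(Z,A)$ yields

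$$\sigma_{CL}^2-\kappa=\sigma_L^2-\gamma-\kappa=\frac\Lambda{\pi_0\pi_1}\int_0^\tau\frac{(\tau-u)^2}{G(u)}\,du . \tag{13}$$

Thus (13) is proportional to $\Lambda$, whereas every quadratic form in $\delta$ is proportional to $\Lambda^2$.

### D.1 Proof of Theorem 2

Fix $q\in(0,1)$. Let $G$ equal 1 on $[0,\tau/4]$, equal $q$ on $[\tau/2,\tau]$, and be linear in between. Take $g(u)=\mathbb I(u>\tau/2)$. Then $\delta(t,z)=\sqrt\gamma\,c(z)$ for $t\le\tau/2$, and $\kappa=\gamma(1-q)/q$. By (13), $\kappa/\sigma_{CL}^2\to1$ as $\Lambda\to\infty$.

For (a), put $S(k)=\sum_zc(z)S_z(k)$. Formula (3) becomes

$$J_n=\Big(\frac\kappa{1-q}\Big)^{1/2}\left\{\frac{S(M(\tau))}{\sqrt{nq}}-\sqrt q\,\frac{S(n)}{\sqrt n}\right\}.$$

The count $M(\tau)$ is binomial with parameters $n$ and $q$, and is independent of $S$. Because the scheme is open-ended, $S(M(\tau))/\sqrt{nq}\xrightarrow{d}N(0,v)$.

By Theorem 1, $\mathcal T_{CL}$ is therefore a sum of three terms with centered normal limits. Their limiting variances are

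$$\frac{v\kappa}{(1-q)\sigma_{CL}^2},\qquad\frac{qv\kappa}{(1-q)\sigma_{CL}^2},\qquad1-\frac\kappa{\sigma_{CL}^2}.$$

Choose $q$ small and then $\Lambda$ large. The first variance becomes arbitrarily close to $v$, and the other two become arbitrarily small. Since $N(0,v)$ has no atom at $\pm z_{\alpha/2}$, the claim follows, whatever the dependence among the three terms.

For (b), $a_0=\tau/4$, so $\mathbb E\,\delta(a_0,Z)^2=\gamma$. Table 1 gives $\mathcal T_{CL}\xrightarrow{d}N(0,1+\gamma/\sigma_{CL}^2)$. This variance tends to $1/(1-q)$ as $\Lambda\to\infty$, and $q$ may be taken arbitrarily close to 1. ∎

### D.2 Proof of Theorem 3

*Upper bound.* For a bounded function $y$ on $[0,1]$, put $f=\mathcal L_\rho y$ and $F(s)=s^\rho\int_s^1y(x)x^{-\rho-1}dx$. A bar denotes the integral over $[0,1]$. The function $F$ is bounded, $F(1)=0$, and

$$y=f+\rho F,\qquad f=-sF' .$$

Integration by parts gives $\bar f=\int_0^1F$ and $2\int_0^1fF=\|F\|^2$. Consequently,

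$$\bar y=(1+\rho)\bar f,\qquad\|y\|^2=\|f\|^2+\rho(1+\rho)\|F\|^2 .$$

In particular, $\mathcal L_\rho$ extends to a contraction of $L^2[0,1]$.

Let $\varphi(s)=(1+\rho)s^\rho$, which has integral 1. Since $\mathcal L_\rho1=s^\rho$,

$$\mathcal L_\rho(y-\bar y)=f-\bar f\varphi=(f-\bar f)-\bar f(\varphi-1).$$

The triangle and Cauchy–Schwarz inequalities give

$$\|\mathcal L_\rho(y-\bar y)\|^2\le(1+\|\varphi-1\|^2)(\|f-\bar f\|^2+\bar f^2)=\frac{(1+\rho)^2}{1+2\rho}\|\mathcal L_\rho y\|^2 . \tag{14}$$

Apply (14) to each $h(\cdot,z)$. Together with (11) and Table 1, this proves the bound.

*Sharpness.* Substitution shows that (14) is an equality when $f$ is

$$f_*=1-(\varphi-1)/\|\varphi-1\|^2 .$$

This function equals $\mathcal L_\rho y_*$ for $y_*(s)=f_*(s)+\rho\int_s^1f_*(x)\,dx/x$. The function $y_*$ is smooth on $(0,1]$ and has a logarithmic singularity at zero. Hence $y_q(s)=y_*(s\vee2q)$ tends to $y_*$ in $L^2$ as $q\downarrow0$, and

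$$\frac{\|\mathcal L_\rho(y_q-\bar y_q)\|^2}{\|\mathcal L_\rho y_q\|^2}\to\frac{(1+\rho)^2}{1+2\rho}. \tag{15}$$

It remains to realize $y_q$ by a trial. Let $G$ equal 1 on $[0,\tau/2]$ and decrease linearly to $q$ at $\tau$. On $[0,\tau/2]$, let $g$ be the constant for which $\int_0^{\tau/2}(\tau-u)g\,du=y_q(1)$. On $(\tau/2,\tau)$, set

$$g(u)=\frac{G(u)\,(y_q\circ G)'(u)}{\tau-u}.$$

This function is bounded, because its numerator is bounded and vanishes near $\tau$. By (12),

$$h(s,z)=\frac{\Lambda\omega}{\sqrt{\pi_0\pi_1}}\,c(z)\,y_q(s).$$

By (13) and Table 1, the ratio of the adjusted to the unadjusted variance tends to the left side of (15) as $\Lambda\to\infty$. Letting $q\downarrow0$ completes the proof. ∎

## E Proof of Theorem 4

*The limit.* We have $V^\top b_j(0)=U_j+\beta_j^\top X^c$. By Lemma 3, $\sqrt n(\tilde\Delta-\Delta)=\Psi_n+o_p(1)$ with

$$\zeta_j=\chi+\frac{2j-1}{\pi_j}\phi_j .$$

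By (10), $\mathbb E(\phi_j\mid Z,A)=0$. Thus $d=0$, and Lemma 2(i) gives the same normal limit under every scheme. By (F3), $\mathbb E(\chi\phi_j)=\mathbb E\{\chi\tilde e_j(0)\}=0$, so the limiting variance is

$$\sigma_*^2=\mathbb E\chi^2+\sum_j\frac{\mathbb E\phi_j^2}{\pi_j},\qquad\mathbb E\phi_j^2=\mathbb E\tilde e_j(0)^2+\int_0^\tau\mathbb E\tilde e_j(t)^2\,d\{1/K(t)\}. \tag{16}$$

*The comparison.* Since $\psi_j-\beta_j^\top X^c=\tilde e_j(0)+\int_0^\tau e_j\,dY$, equation (9) shows that $\sigma_{CL}^2$ is given by (16) with $e_j(t)$ in place of $\tilde e_j(t)$ inside the integral. The difference

$$e_j(t)-\tilde e_j(t)=\mathbb I(D_j>t)\{V^\top b_j(t)-r_j(t)\}$$

is orthogonal to $\tilde e_j(t)$. This follows from the normal equations, since $\tilde e_j(t)=0$ when $D_j\le t$. The equality in (5) follows.

By (10), this difference has conditional mean $\delta_j(t,Z)$ given $Z$, so its second moment is at least $\mathbb E\,\delta_j(t,Z)^2$. The Cauchy–Schwarz inequality gives $\delta^2\le\delta_1^2/\pi_1+\delta_0^2/\pi_0$. Also $d(1/K)\ge d(1/G)$ as measures, since $1/\mathbb P(C^\circ\ge t)$ is nondecreasing and at least 1. These three facts give the inequality in (5).

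By (C3) and Minkowski's inequality, the design terms of $\hat\Delta^{(a)}$ and $\hat\Delta$ are bounded in $L^2$. Lemma 2(iii) and (11) give the lower bound for their limit points.

*The variance estimator.* By Step 2 of Lemma 3 with $V=1$, the nondecreasing function $w_j$ tends uniformly in probability to $1/K$. By (F1) and (F2), $\hat b_j$ tends uniformly in probability to $b_j$. For a subject in arm $j$, summation by parts gives

$$\begin{aligned}\hat\phi_i={}&\int_0^\tau(\tau-u)w_j(u)\,dN_i(u)-V_i^\top\hat b_j(0)\\&+\mathbb I(C_i<D_i\wedge\tau)\,w_j(C_i+)V_i^\top\hat b_j(C_i)-V_i^\top\int_0^\tau\mathbb I(C_i\ge t,\,D_i>t)\,\hat b_j(t)\,dw_j(t+).\end{aligned}$$

The same formula, with $b_j$ and $1/K$ in place of $\hat b_j$ and $w_j$, gives $\phi_{ij}$. By (F2),

$$|\hat\phi_i-\phi_{ij}|\le o_p(1)\{N_i(\tau)+|V_i|\}$$

uniformly in $i$. Lemma 1 shows that the first term of $\hat\sigma_*^2$ tends to $\sum_j\mathbb E\phi_j^2/\pi_j$. The second tends to $\mathbb E\chi^2$. By (16), $\hat\sigma_*^2\xrightarrow{p}\sigma_*^2$. ∎
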